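\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[right=3cm,left=3cm]{geometry}

\newcommand{\J}{{\sf J}}
\newcommand{\JD}{{\sf JD}}
\newcommand{\JL}{{\sf JL}}
\newcommand{\CS}{{\sf CS}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\V}{{\mathcal V}}
\newcommand{\TT}{{\mathcal T}}
\newcommand{\K}{{\sf K}}
\newcommand{\BB}{{\mathbb B}}
\newcommand{\Y}{{\mathbb Y}}
\newcommand{\tp}{{\rm tp}}
\newcommand{\CSP}{{\rm CSP}}
\newcommand{\rs}{{\upharpoonright}}
\newcommand{\qe}{\hfill$\dashv$}

\begin{document}

\title{First-Order Correspondence for the Justification Logic {\sf J}: Decidable on Kripke Frames, Undecidable on Fitting Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
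\institute{}
\maketitle

\begin{abstract}
A Fitting model of justification logic consists of a Kripke frame, an evidence function and a valuation. This paper asks which justification formulas express first-order properties of frames. For modal formulas the question is undecidable, by Chagrova's theorem. We show that it is decidable for the basic justification logic \J, if validity on a Kripke frame quantifies over both evidence and valuation. This holds for every constant specification for which \J\ is decidable, in particular the total one, and a correspondent can be computed when one exists. For each formula, validity on finite Kripke frames is in P or is coNP-complete. If the evidence function is instead part of the frame, the existence of a first-order correspondent is undecidable. We also prove a Goldblatt--Thomason theorem for \J, transfer the decidability and complexity results to \JD, and show that in each standard justification logic with factivity, positive introspection or negative introspection at most four classes of Kripke frames are definable.
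\end{abstract}

\section{Introduction}

Justification logics, which began with Artemov's Logic of Proofs \cite{A2001,A2008}, have assertions $t:A$, read ``$t$ justifies $A$'', where modal logics have $\Box A$. Their possible world semantics is due to Fitting \cite{Fitting2005}: $t:A$ holds at a world if $\Box A$ holds there and an \emph{evidence function} admits $t$ as evidence for $A$ at that world.

Many completeness theorems pair justification axioms with conditions on the accessibility relation (see e.g.\ \cite{A2008,Fitting2016}), and Olkhovikov \cite{Olkhovikov} has frame definability results for a combination of justification logic with stit logic. The only discussion of a general correspondence theory that we know is by Ghari \cite[Section 8]{Ghari}. He lists five expected characterizations of frame properties, points out that they lack proofs, and gives a substitute in terms of labeled sequent rules. His \emph{Fitting frames} contain the evidence function. He observes, however, that evidence behaves like a valuation and might better be left out of the frame.

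We ask which formulas have first-order correspondents under each of these two choices. In modal logic no algorithm recognizes such formulas (Chagrova \cite{Chagrova}), although the problem becomes trivial on some special classes, such as Euclidean frames (see \cite{BT}). For justification logic the answer depends on where the evidence is put. For the basic logic $\J_\CS$, with constant specification $\CS$, we prove the following.
\begin{enumerate}
\item If $\J_\CS$ is decidable, then it is decidable whether a formula has a first-order correspondent on Kripke frames, and a correspondent can be computed (Theorem \ref{thm:decidable}). For every $\CS$, a formula with a correspondent on finite Kripke frames has one on all Kripke frames, of the form $\forall x\,\alpha(x)$ with $\alpha$ positive existential (Theorem \ref{thm:main}).
\item For every $\CS$ and every formula, validity on a given finite Kripke frame is in P or is coNP-complete (Theorem \ref{thm:dichotomy}).
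\item For every $\CS$, it is undecidable whether a formula has a first-order correspondent on Fitting frames (Theorem \ref{thm:undecidable}).
\end{enumerate}
In modal logic, L\"ob's formula is first-order on finite frames but not on all frames. For the complexity of particular modal formulas on finite frames see van Benthem, ten Cate and Yang \cite{BCY}.

The starting point is that $t:A$ can be falsified by withholding evidence, without producing a world that refutes $A$. This idea underlies Mkrtychev's models \cite{Mkrtychev} and Achilleos's comparison of justification logics with diamond-free modal logics \cite{Achilleos}. It implies that refutations on a frame amount to graph homomorphisms into a fixed finite frame. Such maps also govern the stable rules and logics of \cite{BBI}, whose elementarity is considered in \cite{Takahashi}.

The closest earlier work is that of Bienvenu, ten Cate, Lutz and Wolter \cite{BCLW}. They turn ontology-mediated atomic queries into finite unions of constraint satisfaction problems, and decide first-order rewritability by the theorem of Larose, Loten and Tardif \cite{LLT}. We use their method, which by itself applies to validity at one distinguished world. Validity on a frame is a different problem: a formula may define a first-order class of frames although its validity at a world is not first-order (Example \ref{ex:local}). Our main step is to build the assumption that the formula is valid at all \emph{other} worlds into the constraint satisfaction problem, and then to remove the resulting circularity by induction on the depth of the formula.

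Section \ref{sec:prelim} fixes the semantics and states the results we cite. Section \ref{sec:hom} relates validity to homomorphisms and proves a Goldblatt--Thomason theorem. Section \ref{sec:listed} contains the main construction, which is applied to first-order correspondence in Section \ref{sec:fo} and to complexity in Section \ref{sec:complexity}. Section \ref{sec:fitting} treats Fitting frames, and Section \ref{sec:other} other justification logics.

\section{Justification logics and frames}\label{sec:prelim}

\subsection{Fitting models}

Terms are built from justification variables $x,y,z,\ldots$ and constants by the operations $\cdot$ and $+$. Formulas are given by
\[A::=P\mid\bot\mid\neg A\mid A\wedge A\mid A\vee A\mid A\to A\mid t:A.\]
The axioms of \J\ are the tautologies and the instances of
\[s:(A\to B)\to(t:A\to(s\cdot t):B),\qquad s:A\to(s+t):A,\qquad s:A\to(t+s):A.\]
A \emph{constant specification} $\CS$ is a set of formulas $c_n:\ldots:c_1:A$, where $n\geq1$, the $c_i$ are constants and $A$ is an axiom, which is closed under deleting $c_n$ when $n>1$. The logic $\J_\CS$ is the closure of the axioms and $\CS$ under Modus Ponens. The \emph{total} constant specification consists of all such formulas, and \J\ without a subscript refers to it. The logic $\J_\CS$ is decidable whenever $\CS$ is decidable and schematic, in particular when it is total \cite{Kuznets}, \cite[Corollary 13]{Studer}. Until Section \ref{sec:other}, $\CS$ is an arbitrary fixed constant specification for \J.

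\begin{definition}
A Kripke frame, or simply a frame, is a pair $\F=(W,R)$ with $W\neq\emptyset$ and $R\subseteq W^2$. A model on $\F$ is a tuple $(W,R,\E,\V)$, where $\V$ is a valuation and $\E$ assigns a subset of $W$ to each pair of a term and a formula. The function $\E$ must be admissible, that is, $\E(c,B)=W$ for $c:B\in\CS$, and
\[\E(s,A\to B)\cap\E(t,A)\subseteq\E(s\cdot t,B),\qquad \E(s,A)\cup\E(t,A)\subseteq\E(s+t,A).\]
Truth is classical for the connectives, and $w\Vdash t:A$ iff $w\in\E(t,A)$ and $v\Vdash A$ for all $v$ in $R(w)=\{v\mid wRv\}$.
\end{definition}

The logic $\J_\CS$ is sound and complete for these models \cite{A2008}. The \emph{full} evidence function, with constant value $W$, is admissible, and under it $t:$ is interpreted as $\Box$.

\begin{definition}
A formula $A$ is valid at a world $w$ of $\F$ if it is true at $w$ in every model on $\F$. It is valid on $\F$ if it is valid at every world of $\F$. The class of frames on which $A$ is valid is denoted by $\K_A$. A first-order correspondent of $A$ is a first-order sentence in $R$ and $=$ that defines $\K_A$.
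\end{definition}

A \emph{theory} is the set of all formulas true at some world of some model. For a set $\Gamma$ of formulas let $\Gamma^\flat=\{B\mid t:B\in\Gamma\text{ for some }t\}$. Suppose that a theory $\Gamma_v$ is assigned to each world $v$ of a frame. The \emph{pasted model} is given by
\[\E(t,B)=\{v\mid t:B\in\Gamma_v\},\qquad \V(P)=\{v\mid P\in\Gamma_v\}.\]
It is a model, because theories contain the axioms and $\CS$ and are closed under Modus Ponens. The next lemma is a form of the usual Truth Lemma.

\begin{lemma}[Pasting]\label{lem:paste}
Let $\Theta$ be closed under subformulas, and suppose that $(\Gamma_v\cap\Theta)^\flat\subseteq\Gamma_u$ whenever $vRu$. In the pasted model:
\begin{enumerate}
\item For all $B\in\Theta$ and all $v$, we have $v\Vdash B$ iff $B\in\Gamma_v$.
\item If $\Gamma_w^\flat\subseteq\Gamma_u$ for all $u\in R(w)$, then at $w$ this equivalence extends to all Boolean combinations of propositional variables and formulas $t:C$ with $C\in\Theta$.
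\end{enumerate}
\end{lemma}
\begin{proof}
For (1) use induction on $B$. Only the case $B=t:C$ needs comment. If $t:C\notin\Gamma_v$, then $v\notin\E(t,C)$, so $t:C$ is false at $v$. If $t:C\in\Gamma_v$, then $v\in\E(t,C)$ and $C\in\Gamma_u$ for all $u\in R(v)$, so $t:C$ is true at $v$ by the induction hypothesis. The same argument proves (2), with (1) in place of the induction hypothesis.\qe
\end{proof}

\subsection{Homomorphism problems}

A \emph{homomorphism} of relational structures is a map that preserves each relation; no back condition is imposed. We write $\Y\to\BB$ if there is one, and $(\F,w)\to(\G,v)$ if there is one sending $w$ to $v$. The subframe of $\F$ induced on a set $X$ is $\F|X$.

Let $\BB$ be a finite structure in a finite relational vocabulary. Then $\CSP(\BB)$ is the class of finite $\Y$ with $\Y\to\BB$. The structure $\BB$ has \emph{finite duality} if there is a number $N$, called a \emph{duality bound}, such that every finite $\Y\not\to\BB$ has an induced substructure $\Y'\not\to\BB$ with at most $N$ elements. We use the following results.

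\begin{theorem}\label{thm:cited}
\begin{enumerate}
\item {\rm(\cite{Atserias}, \cite[Theorem 2.5]{LLT})} $\CSP(\BB)$ is first-order definable among finite structures iff $\BB$ has finite duality.
\item {\rm(\cite[Theorem 6.1 and Lemma 4.2]{LLT})} It is decidable whether a given $\BB$ has finite duality, and if it does, a duality bound can be computed.
\item {\rm(\cite{Bulatov,Zhuk})} $\CSP(\BB)$ is in {\rm P} or is {\rm NP}-complete.
\end{enumerate}
\end{theorem}

For the bound in (2), Lemma 4.2 of \cite{LLT} gives an effective test of whether all minimal structures outside $\CSP(\BB)$ have at most $n$ tuples, and one tries $n=1,2,\ldots$ in turn.

\section{Frame validity and homomorphisms}\label{sec:hom}

Fix a formula $A$, and let $\Sigma$ be its set of subformulas.

\begin{definition}
The finite frame $\HH$ has as its worlds the sets $\Gamma\cap\Sigma$, where $\Gamma$ is a theory. It has an edge from $a$ to $b$ iff $a^\flat\subseteq b$. Let $H$ be its set of worlds, and let $S=\{a\in H\mid A\notin a\}$. The type of a pointed frame is
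\[\tp(\F,w)=\{a\in H\mid(\F,w)\to(\HH,a)\}.\]
\end{definition}

By soundness and completeness, $a\in H$ iff $a\cup\{\neg B\mid B\in\Sigma\setminus a\}$ is consistent in $\J_\CS$. Hence $\HH$ is computable from $A$ when $\J_\CS$ is decidable.

\begin{lemma}\label{lem:hom}
\begin{enumerate}
\item $a\in\tp(\F,w)$ iff, in some model on $\F$, $a$ is the set of members of $\Sigma$ true at $w$. Thus $A$ is valid at $w$ iff $\tp(\F,w)\cap S=\emptyset$.
\item If $(\F,w)\to(\G,v)$, then $\tp(\G,v)\subseteq\tp(\F,w)$. Thus if $A$ is valid at $w$, it is valid at $v$.
\item If $A$ is valid at $w$ in $\F$, then it is valid at $w$ in $\F|X$ for some finite $X\ni w$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) In a model on $\F$, sending each world to the set of members of $\Sigma$ true at it is a homomorphism to $\HH$. Conversely, given a homomorphism $f$, choose theories $\Gamma_v$ with $\Gamma_v\cap\Sigma=f(v)$ and apply Lemma \ref{lem:paste}(1). For (2), compose homomorphisms. Item (3) follows from (1) by compactness, since $H$ is finite.\qe
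\end{proof}

\begin{example}\label{ex:basic}
The formulas $x:P\to P$ and $x:\bot\to\bot$ define reflexivity and seriality, by the modal arguments with full evidence. So the first two characterizations listed in \cite[Section 8]{Ghari} are correct for Kripke frames. By Lemma \ref{lem:hom}(2), $\K_A$ is closed under adding edges. Hence no formula defines transitivity, symmetry or Euclideanness with respect to $\J_\CS$-models.
\end{example}

\begin{example}\label{ex:colour}
Adapting formulas of Hughes \cite{Hughes}, let
\[\chi_n=\neg\,x:\bigvee_{i=1}^n(P_i\wedge x:\neg P_i).\]
If $\chi_n$ is false at $w$, then choosing a true disjunct at each successor of $w$ gives a proper $n$-coloring of $R(w)$. Conversely, such a coloring refutes $\chi_n$ under full evidence. Given a graph $G$, add a world that sees exactly the vertices of $G$, and a reflexive world seen by all vertices of $G$. Then $\chi_n$ is valid on the resulting frame iff $G$ is not $n$-colorable. Therefore $\chi_2$ has no first-order correspondent, although its validity on finite frames is in P, and the validity of $\chi_3$ is coNP-complete.
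\end{example}

\begin{example}\label{ex:local}
The formula $\chi_2\vee\neg\,y:y:y:y:\bot$ can be refuted at $w$ iff $R(w)$ is 2-colorable and no directed walk with four edges starts at $w$. It is valid on serial frames and can be refuted at every dead end, so it defines seriality. Yet its validity at a world is not first-order. Indeed, every odd cycle can be oriented so that it has no directed walk with three edges. The formula is valid at a new world that sees such a cycle, and it is not valid at that world in a nonprincipal ultraproduct of these frames.
\end{example}

Modal frame consequence is as complex as second-order logic \cite{Thomason}. Here we have the following.

\begin{corollary}
If $\J_\CS$ is decidable, then it is decidable, given $A'$ and $A$, whether $\K_{A'}\subseteq\K_A$.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:hom}, the inclusion fails iff some induced subframe of $\HH$ meets $S$ and belongs to $\K_{A'}$. The same lemma, applied to $A'$, decides membership of a finite frame in $\K_{A'}$.\qe
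\end{proof}

We next show that the theorem of Goldblatt and Thomason \cite{GT} holds with homomorphisms in place of bounded morphisms. A \emph{homomorphic image} of $\F$ is the target of a homomorphism from $\F$ that is surjective on worlds. The \emph{ultrafilter extension} ${\rm ue}\,\F$ consists of the ultrafilters on $W$, with an edge from $u$ to $u'$ iff for all $Z\in u$ and $Z'\in u'$ some edge of $\F$ leads from $Z$ to $Z'$.

\begin{theorem}\label{thm:GT}
Let $\K$ be a class of frames closed under ultraproducts. Then $\K$ is definable by a set of formulas iff it is closed under generated subframes, disjoint unions and homomorphic images, and ${\rm ue}\,\F\in\K$ implies $\F\in\K$.
\end{theorem}
\begin{proof}
Each $\K_A$ is closed under disjoint unions and homomorphic images by Lemma \ref{lem:hom}(2). It is closed under generated subframes, since a model on such a subframe extends to the whole frame with full evidence at the other worlds. Finally, a homomorphism $f:\F\to\HH$ extends to ${\rm ue}\,\F$: send $u$ to the $a$ with $f^{-1}(a)\in u$. So a refutation on $\F$ yields one on ${\rm ue}\,\F$.

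Conversely, suppose that $\K$ has the closure properties and that every formula valid on $\K$ is valid on $\F=(W,R)$. Fix an ultrafilter $u$ on $W$. For a finite partition $\pi$ of $W$ and $Y\in\pi$, take variables $P_Y$ and put
\[\theta^0_Y=P_Y\wedge\bigwedge_{Y'\neq Y}\neg P_{Y'},\qquad
\theta^{k+1}_Y=\theta^0_Y\wedge x:\bigvee\{\theta^k_{Y'}\mid R\cap(Y\times Y')\neq\emptyset\}.\]
With full evidence and $\V(P_Y)=Y$, the formula $\theta^k_Y$ is true throughout $Y$. So for each index $j=(\pi,k)$ there is a model on some $\G_j\in\K$ with a world $g_j\Vdash\theta^k_Y$, where $Y$ is the block of $\pi$ that lies in $u$. Let $f_j(v)$ be the block $Y'$ with $v\Vdash\theta^0_{Y'}$, or an arbitrary block if there is none. If $v$ is reachable from $g_j$ in fewer than $k$ steps and sees $v'$, then an edge of $\F$ leads from $f_j(v)$ to $f_j(v')$.

Order the indices by refinement of $\pi$ and growth of $k$, and take an ultrafilter containing all sets $\{j\mid j\geq j_0\}$. Let $\G_u\in\K$ be the subframe of the ultraproduct of the $\G_j$ generated by $(g_j)_j$. The map
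\[(v_j)_j\longmapsto\{Z\subseteq W\mid f_j(v_j)\subseteq Z\text{ for almost all }j\}\]
takes ultrafilters as values, because almost every $\pi$ refines $\{Z,W\setminus Z\}$. It preserves the edges of $\G_u$ and sends $(g_j)_j$ to $u$. Hence ${\rm ue}\,\F$ is a homomorphic image of the disjoint union of the $\G_u$, and $\F\in\K$.\qe
\end{proof}

\section{Listed frames}\label{sec:listed}

If $S=\emptyset$, then $A$ is valid on all frames. If some member of $S$ is reflexive in $\HH$, then constant maps show that $\K_A=\emptyset$. In these two cases we call $A$ \emph{trivial}. In this section $A$ is nontrivial. It is then valid at every reflexive world, so $\K_A\neq\emptyset$. Let
\[\TT=\{\tp(\F,w)\mid\F\in\K_A,\ w\text{ a world of }\F\}.\]
The members of $\TT$ are nonempty subsets of $H\setminus S$.

\begin{lemma}\label{lem:types}
Each $T\in\TT$ equals $\tp(\CC_T,c_T)$ for some $\CC_T\in\K_A$ with at most $|H|^{|H|}$ worlds. Hence $\TT$ is computable from $\HH$ and $S$.
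\end{lemma}
\begin{proof}
Let $T=\tp(\F,w)$ with $\F\in\K_A$. For each $a\in T$ choose a homomorphism $f_a:(\F,w)\to(\HH,a)$. Together they give a homomorphism $f$ from $\F$ to the direct power $\HH^T$. Let $\CC_T$ be the subframe induced on its image, and let $c_T=f(w)$. By Lemma \ref{lem:hom}(2), $\CC_T\in\K_A$ and $\tp(\CC_T,c_T)\subseteq T$. The projections give the reverse inclusion. So $\TT$ is found by inspecting all frames up to the stated size.\qe
\end{proof}

\begin{definition}
A listed frame is a triple $I=(\X,w,\lambda)$, where $\X$ is a finite frame, $w$ is a world of $\X$ called the root, and $\lambda$ assigns a list $\lambda(v)\in\TT$ to every world $v\neq w$. Let $\tau(I)$ be the set of values $f(w)$, where $f:\X\to\HH$ is a homomorphism with $f(v)\in\lambda(v)$ for all $v\neq w$. We call $I$ solvable if $\tau(I)\cap S\neq\emptyset$.

The frame $\widehat I$ is obtained from $\X$ by adding, for each $v\neq w$, a fresh copy of $\CC_{\lambda(v)}$ and identifying its distinguished world with $v$.
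\end{definition}

The requirement that \emph{every} world other than the root has a list is the assumption that $A$ is valid at all other worlds.

\begin{lemma}\label{lem:hat}
$\tp(\widehat I,w)=\tau(I)$. Moreover, $I$ is unsolvable iff $\widehat I\in\K_A$, and in that case $\tau(I)\in\TT$.
\end{lemma}
\begin{proof}
A homomorphism $f:\X\to\HH$ extends to the copy attached at $v$ iff $f(v)\in\lambda(v)$, and the copies are disjoint. This gives the equation. Every world of $\widehat I$ other than $w$ lies in a copy of a member of $\K_A$, so $A$ is valid at it by Lemma \ref{lem:hom}(2). Thus $\widehat I\in\K_A$ iff $A$ is valid at $w$.\qe
\end{proof}

We now express solvability by constraint satisfaction problems. Let the vocabulary $\sigma$ have binary symbols $R_{T,T'}$ and unary symbols ${\it Out}_T$ and ${\it In}_T$, for $T,T'\in\TT$. A listed frame with reflexive root is unsolvable, and one that consists of an irreflexive root alone is solvable. Any other listed frame $I$, with root $w$ and relation $R$, determines a $\sigma$-structure $I^\sigma$ on its non-root worlds:
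\begin{align*}
R_{T,T'}&=\{(v,v')\mid vRv',\ \lambda(v)=T,\ \lambda(v')=T'\},\\
{\it Out}_T&=\{v\mid wRv,\ \lambda(v)=T\},\qquad {\it In}_T=\{v\mid vRw,\ \lambda(v)=T\}.
\end{align*}
For $s\in S$, the $\sigma$-structure $\BB_s$ has as elements the pairs $(T,a)$ with $a\in T\in\TT$, and
\begin{align*}
R_{T,T'}&=\{((T,a),(T',b))\mid a^\flat\subseteq b\},\\
{\it Out}_T&=\{(T,a)\mid s^\flat\subseteq a\},\qquad {\it In}_T=\{(T,a)\mid a^\flat\subseteq s\}.
\end{align*}
As in \cite{BCLW}, choose among these structures $\BB^1,\ldots,\BB^m$ such that every $\BB_s$ maps to some $\BB^i$, and $\BB^i\not\to\BB^j$ for $i\neq j$. We call them the \emph{templates} of $A$.

Each argument place of a symbol of $\sigma$ is indexed by a member of $\TT$. A $\sigma$-structure is \emph{sorted} if no element occurs in places with two different indices. The templates are sorted, and so is every structure that maps to one of them. Every finite sorted structure has the form $I^\sigma$: read off the lists from the indices, and give a fixed list to the elements that occur in no tuple. For finite sorted $\Y$, let $\G_i(\Y)$ be the frame $\widehat I$, where $I$ is obtained in this way from the disjoint union $\Y\sqcup\BB^i$.

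\begin{lemma}\label{lem:templates}
\begin{enumerate}
\item If $I^\sigma$ is defined, then $I$ is solvable iff $I^\sigma\to\BB^i$ for some $i$.
\item For finite sorted $\Y$, we have $\Y\to\BB^i$ iff $\G_i(\Y)\notin\K_A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $f$ witnesses $s\in\tau(I)\cap S$, then $v\mapsto(\lambda(v),f(v))$ maps $I^\sigma$ to $\BB_s$. Conversely, a homomorphism $I^\sigma\to\BB_s$ sends each $v$ that occurs in a tuple to a pair $(\lambda(v),a)$; put $f(v)=a$. The other non-root worlds lie on no edge, and we give them any value from their lists. With $f(w)=s$, this witnesses $s\in\tau(I)$.

(2) By (1) and Lemma \ref{lem:hat}, $\G_i(\Y)\notin\K_A$ iff $\Y\sqcup\BB^i\to\BB^j$ for some $j$. This forces $j=i$, so it holds iff $\Y\to\BB^i$.\qe
\end{proof}

So $\K_A$ is at least as hard as each template. To go back we must provide the worlds of a given frame with lists, and doing so seems to presuppose a solution of the same problem at those worlds. The next lemma avoids this circle.

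The \emph{depth} of a formula is the greatest nesting of operators $t:$ in it. Let $d$ be the depth of $A$, let $\Sigma_k$ consist of the members of $\Sigma$ of depth at most $k$, and for $T\subseteq H$ put
\[T\rs k=\{a\cap\Sigma_k\mid a\in T\}.\]
Then $T\rs d=T$. Every pointed frame maps to the reflexive singleton, on which any valuation can be chosen. Hence
\begin{equation}\label{eq:zero}
\tp(\F,w)\rs0=H\rs0\quad\text{for all }(\F,w).
\end{equation}

\begin{lemma}[Depth Lemma]\label{lem:depth}
Let $\F$ be any frame, and let $I=(\F|X,w,\lambda)$ be a listed frame. If
\[\tp(\F,v)\rs k\subseteq\lambda(v)\rs k\quad\text{for all }v\in X\setminus\{w\},\]
then $\tp(\F,w)\rs(k+1)\subseteq\tau(I)\rs(k+1)$.
\end{lemma}
\begin{proof}
Take a model on $\F$, and for $v\in X$ let $\Gamma_v$ be the theory of $v$ in it. By Lemma \ref{lem:hom}(1), it suffices to show that $\Gamma_w\cap\Sigma_{k+1}\in\tau(I)\rs(k+1)$.

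Let $v\in X\setminus\{w\}$. By hypothesis $\Gamma_v\cap\Sigma_k\in\lambda(v)\rs k$. So there is a model $\M_v$ on the copy of $\CC_{\lambda(v)}$ attached at $v$ in which the members of $\Sigma_k$ true at $v$ are exactly those in $\Gamma_v$. For each other world $u$ of that copy, let $\Gamma_u$ be its theory in $\M_v$. Every world of $\widehat I$ now has a theory.

The hypothesis of Lemma \ref{lem:paste} holds with $\Theta=\Sigma_k$. For an edge of $\F|X$, both theories come from the model on $\F$. For an edge of the copy attached at $v$, both theories agree on $\Sigma_k$ with the corresponding theories in $\M_v$. Moreover, nothing is attached at $w$, so all edges leaving $w$ belong to $\F|X$, and $\Gamma_w^\flat\subseteq\Gamma_u$ for every successor $u$ of $w$.

By Lemma \ref{lem:paste}(2), the members of $\Sigma_{k+1}$ true at $w$ in the pasted model on $\widehat I$ are exactly those in $\Gamma_w$. The claim follows, since $\tp(\widehat I,w)=\tau(I)$.\qe
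\end{proof}

\section{Decidability of first-order correspondence}\label{sec:fo}

For a finite pointed frame $(\G,g)$, the condition $(\G,g)\to(\F,x)$ is expressed in $\F$ by an existentially quantified conjunction of atoms. Let $\alpha_n(x)$ be the disjunction of these formulas over all $(\G,g)$, up to isomorphism, such that $\G$ has at most $n$ worlds and $A$ is valid at $g$. By Lemma \ref{lem:hom}(2), $A$ is valid at each world that satisfies $\alpha_n$. If $A$ is trivial, then $\forall x\,\alpha_1(x)$ is a correspondent of $A$; the empty disjunction is read as $\bot$.

\begin{theorem}\label{thm:main}
For a nontrivial formula $A$ the following are equivalent.
\begin{enumerate}
\item $A$ has a first-order correspondent.
\item Some first-order sentence defines $\K_A$ among finite frames.
\item Every template of $A$ has finite duality.
\item For some $n$, the sentence $\forall x\,\alpha_n(x)$ is a correspondent of $A$.
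\end{enumerate}
If $N_1,\ldots,N_m$ are duality bounds for the templates, then (4) holds with $n=(1+N_1+\cdots+N_m)^d$.
\end{theorem}
\begin{proof}
The implications from (4) to (1) and from (1) to (2) are immediate.

Assume (2), and fix $i$. For finite sorted $\Y$, the worlds of $\G_i(\Y)$ form a finite part that does not depend on $\Y$, together with the pairs $(y,c)$, where $y$ is in $\Y$ and $c$ is in $\CC_{\lambda(y)}$. There are finitely many possible $c$. For fixed second coordinates, the existence of these pairs, the edges between them and their edges to and from the fixed part are first-order definable in $\Y$. Splitting each quantifier into these finitely many cases turns a sentence about $\G_i(\Y)$ into an equivalent sentence about $\Y$. Being sorted is also first-order. Hence $\CSP(\BB^i)$ is first-order definable among finite structures, by Lemma \ref{lem:templates}(2). Theorem \ref{thm:cited}(1) gives (3).

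Assume (3), and put $N=1+N_1+\cdots+N_m$. Every unsolvable listed frame $I$ has an unsolvable restriction to at most $N$ worlds, including the root. If the root is reflexive, keep only the root. Otherwise keep the root and, for each $i$, at most $N_i$ worlds that witness $I^\sigma\not\to\BB^i$, and apply Lemma \ref{lem:templates}(1).

Let $\F\in\K_A$. We prove the following by induction on $k$.
\begin{quote}
For every world $w$ there are a set $D\ni w$ of at most $N^k$ worlds and a type $T\in\TT$ such that $\tp(\F|D,w)\rs k\subseteq T\rs k$.
\end{quote}
For $k=0$, take $D=\{w\}$ and any $T\in\TT$, by (\ref{eq:zero}).

Suppose that $D_v$ and $T_v$ witness the claim for $k$ at each world $v$, and fix $w$. By Lemma \ref{lem:hom}(3), $A$ is valid at $w$ in a finite induced subframe of $\F$. With root $w$ and lists $T_v$, that subframe is an unsolvable listed frame. Take an unsolvable restriction $I$ of it to a set $X\ni w$ with $|X|\leq N$, and put
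\[D=\{w\}\cup\bigcup_{v\in X\setminus\{w\}}D_v,\qquad T=\tau(I).\]
Then $X\subseteq D$ and $|D|\leq1+(N-1)N^k\leq N^{k+1}$. By Lemma \ref{lem:hat}, $T\in\TT$. For $v\in X\setminus\{w\}$, Lemma \ref{lem:hom}(2) and the induction hypothesis give
\[\tp(\F|D,v)\rs k\subseteq\tp(\F|D_v,v)\rs k\subseteq T_v\rs k.\]
Lemma \ref{lem:depth}, applied to $\F|D$, now gives $\tp(\F|D,w)\rs(k+1)\subseteq T\rs(k+1)$. This proves the claim.

For $k=d$ we obtain $\tp(\F|D,w)\subseteq T\subseteq H\setminus S$. So $A$ is valid at $w$ in $\F|D$, and $w$ satisfies $\alpha_n$ for $n=N^d$. Thus every frame in $\K_A$ satisfies $\forall x\,\alpha_n(x)$. The converse was noted before the theorem.\qe
\end{proof}

\begin{theorem}[Decidability]\label{thm:decidable}
Suppose that $\J_\CS$ is decidable. There is an algorithm that decides whether a given formula has a first-order correspondent on Kripke frames, and outputs one if it has.
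\end{theorem}
\begin{proof}
Compute $\HH$ and $S$, and test whether $A$ is trivial. If it is not, compute $\TT$ by Lemma \ref{lem:types}, and then the templates. By Theorem \ref{thm:cited}(2) we can test condition (3) of Theorem \ref{thm:main} and, if it holds, compute $n$. The formula $\alpha_n$ is computable by Lemma \ref{lem:hom}(1).\qe
\end{proof}

\section{Complexity of frame validity}\label{sec:complexity}

The templates also determine the complexity of $\K_A$ on finite frames. In this section $A$ is fixed and the input is the frame.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
For every formula $A$, the problem whether a finite frame belongs to $\K_A$ is in {\rm P} or is {\rm coNP}-complete. For nontrivial $A$, it is in {\rm P} if $\CSP(\BB^i)$ is in {\rm P} for every template, and it is {\rm coNP}-complete if some $\CSP(\BB^i)$ is {\rm NP}-complete.
\end{theorem}
\begin{proof}
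By Theorem \ref{thm:cited}(3) it suffices to prove the second sentence. The problem is in coNP by Lemma \ref{lem:hom}(1). Lemma \ref{lem:templates}(2) reduces $\CSP(\BB^i)$ to its complement in polynomial time, if unsorted structures are sent to the reflexive singleton. This settles the hard case.

Suppose that every $\CSP(\BB^i)$ is in P. By Lemma \ref{lem:templates}(1), solvability of listed frames is in P. Consider the following procedure on a finite frame $\F$. Initially give every world $v$ the same list $T^0_v\in\TT$. In round $k=0,\ldots,d-1$, form for each world $w$ the listed frame
\[I^k_w=(\F,\,w,\,v\mapsto T^k_v).\]
If one of these is solvable, reject. Otherwise put $T^{k+1}_w=\tau(I^k_w)$, which is in $\TT$ by Lemma \ref{lem:hat}. After the last round, accept.

If the procedure rejects, some homomorphism $\F\to\HH$ takes a value in $S$, so $\F\notin\K_A$. If it accepts, then (\ref{eq:zero}) and Lemma \ref{lem:depth} give $\tp(\F,w)\rs k\subseteq T^k_w\rs k$ for all $w$ and all $k\leq d$. The case $k=d$ shows that $\F\in\K_A$. So the procedure is correct.

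We have no way to compute $\tau(I)$ in polynomial time, since solvability concerns only values of the root that lie in $S$. It is enough, however, to compute $\tau(I)$ up to the following equivalence. A \emph{context} $L$ is like a listed frame, except that one non-root world $h$ has no list. Let $L[T]$ result from giving $h$ the list $T$. Let $Z_L$ be the set of values $f(h)$, where $f$ is a homomorphism from the frame of $L$ to $\HH$ that respects the lists and sends the root into $S$. Thus $L[T]$ is solvable iff $T\cap Z_L\neq\emptyset$.

For $T,T'\in\TT$ write $T\sim T'$ if, for all contexts $L$, $L[T]$ is solvable exactly when $L[T']$ is. There are finitely many sets $Z_L$, so a fixed finite family $\mathcal L$ of contexts suffices to determine the $\sim$-class of a type. By changing one list at a time we obtain:
\begin{quote}
$(\ast)$ Replacing lists by equivalent lists does not affect solvability.
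\end{quote}
Let $I$ be unsolvable, $L\in\mathcal L$ and $T\in\TT$. Form the listed frame $L[T]+I$ from disjoint copies of $L[T]$ and $I$ by identifying $h$ with the root of $I$; its root is that of $L$. It is solvable iff $T\cap\tau(I)\cap Z_L\neq\emptyset$. Since $\tau(I)$ itself belongs to $\TT$,
\[\tau(I)\cap Z_L\neq\emptyset\quad\text{iff}\quad L[T]+I\text{ is solvable for some }T\in\TT.\]
Hence a constant number of solvability tests determine the $\sim$-class of $\tau(I)$. By $(\ast)$, applied to $I$ and to the frames $L[T]+I$, both the unsolvability of $I$ and this class depend only on the $\sim$-classes of the lists of $I$. So the procedure gives the same answer if every $T^k_w$ is replaced by a fixed representative of its class, and it then runs in polynomial time.\qe
\end{proof}

\section{Undecidability for Fitting frames}\label{sec:fitting}

Following \cite[Section 8]{Ghari}, a \emph{Fitting frame} is a triple $(W,R,\E)$, where $\E$ is any function from pairs of a term and a formula to subsets of $W$. A formula is valid on it if it is true at all worlds under all valuations. The first-order language now has, besides $R$, a unary predicate for each set $\E(t,B)$; these are the evidence atoms of the labeled calculi in \cite{Ghari}. For example, $x:P\to P$ corresponds to the condition that all worlds in $\E(x,P)$ are reflexive, which is weaker than reflexivity.

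The proof below follows the pattern of \cite{Chagrova}: a non-elementary conjunct becomes redundant exactly when an undecidable condition holds. Word equations are encoded by inclusion axioms, as in grammar logics \cite{FP}. The additional difficulty is that missing evidence can make these axioms vacuous, so the presence of evidence has to be propagated through the frame.

\begin{theorem}\label{thm:undecidable}
It is undecidable whether a formula has a first-order correspondent on Fitting frames. For every $\CS$, the same holds for Fitting frames with admissible evidence functions.
\end{theorem}
\begin{proof}
Fix a finitely presented semigroup with undecidable word problem \cite{Post}. Let $\Lambda$ be its alphabet, and let $\Pi$ be its set of defining relations, a symmetric set of pairs of nonempty words. Given nonempty words $p$ and $q$ over $\Lambda$, we construct a formula that has a correspondent iff $p=q$ in the semigroup.

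Take new symbols $*,\#,{\sf r},{\sf g}$. For $i\in\Lambda\cup\{*,\#,{\sf r},{\sf g}\}$ let $e_i=z_i:\top$, where $\top=\neg\bot$ and the $z_i$ are distinct variables other than $x$. The truth set of $e_i$ is $\E(z_i,\top)$ under every valuation. For $i\in\Lambda\cup\{*,\#\}$ put
\[[i]B=x:(e_i\to x:B),\qquad R_i=\{(w,v)\mid wRuRv\text{ for some }u\Vdash e_i\}.\]
For a word $l=i_1\ldots i_n$ let $[l]=[i_1]\ldots[i_n]$, and let $R_l$ be the composite of $R_{i_1},\ldots,R_{i_n}$ in this order. Let $\gamma_l(w)$ be the first-order condition that $[l]P$ is true at $w$ when $\V(P)=W$. By induction on $l$,
\begin{equation}\label{eq:box}
w\Vdash[l]P\quad\text{iff}\quad\gamma_l(w)\text{ and }R_l(w)\subseteq\V(P).
\end{equation}
Let $A_1$ be the conjunction of the following formulas:
\begin{enumerate}
\item[(a)] $[*]P\to[i\,*]P$, for $i\in\Lambda$;
\item[(b)] $[*]P\to[l]P$ and $[l]P\to[r]P$, for $(l,r)\in\Pi$;
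\item[(c)] $[*]P\to[p\#]P$, \quad $e_{\sf r}\wedge[p\#]P\to P$, \quad $e_{\sf r}\to[q\#]\bot$.
\end{enumerate}
Let
\[A_2=\neg\Big(e_{\sf r}\wedge[*]P\wedge x:\big(e_{\sf g}\to(Q\wedge x:\neg Q)\vee(\neg Q\wedge x:Q)\big)\Big).\]
By (\ref{eq:box}), an implication $[l]P\to[r]P$ is valid at $w$ iff $\gamma_l(w)$ implies both $\gamma_r(w)$ and $R_r(w)\subseteq R_l(w)$. The second formula in (c) is valid at $w$ iff $w\Vdash e_{\sf r}$ and $\gamma_{p\#}(w)$ together imply $wR_{p\#}w$. The third has no propositional variables. So $A_1$ has a first-order correspondent.

\emph{Suppose that $p=q$ in the semigroup.} Take a Fitting frame on which $A_1$ is valid, and let $U=\{w\mid\gamma_*(w)\}$. By (a), $U$ is closed under $R_i$ for all $i\in\Lambda$. By (b) and the symmetry of $\Pi$, we have $R_l(w)=R_r(w)$ for all $w\in U$ and $(l,r)\in\Pi$. Consequently $R_p(w)=R_q(w)$ for all $w\in U$.

If some $w\in U$ satisfied $e_{\sf r}$, the first two formulas in (c) would give $wR_{p\#}w$, and hence $wR_{q\#}w$. This contradicts the third. So $e_{\sf r}\wedge[*]P$ is never true, and $A_2$ is valid. Thus the correspondent of $A_1$ is also one of $A_1\wedge A_2$.

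\emph{Suppose that $p\neq q$ in the semigroup.} Let $M$ be the semigroup with an identity $1$ adjoined. For an undirected graph $G$ define a Fitting frame $\F_G$. Its worlds are the elements of $M$ and of $M\times\Lambda$, two worlds $h_*$ and $h_\#$, and the vertices of $G$. Its edges are those of $G$, an edge from $1$ to each vertex of $G$, and
\[m\,R\,(m,i)\,R\,mi,\qquad m\,R\,h_*\,R\,m',\qquad p\,R\,h_\#\,R\,1\qquad(m,m'\in M,\ i\in\Lambda).\]
The set $\E(z_i,\top)$ is $M\times\{i\}$ for $i\in\Lambda$. For $i=*,\#,{\sf r},{\sf g}$ it is, respectively, $\{h_*\}$, $\{h_\#\}$, $\{1\}$ and the set of vertices of $G$. All other values of $\E$ are the set of all worlds. This function is admissible for every $\CS$, since it is full on constants and on compound terms.

In $\F_G$ all conditions $\gamma_l$ hold everywhere. The relation $R_i$ is right multiplication by $i$ on $M$ for $i\in\Lambda$, while $R_*=M\times M$ and $R_\#=\{(p,1)\}$. Hence $A_1$ is valid; for its last conjunct we use $q\neq p$. The formula $A_2$ can fail only at $1$, and it can be refuted there iff $G$ is 2-colorable.

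So $A_1\wedge A_2$ is valid on $\F_G$ whenever $G$ is an odd cycle. Take a nonprincipal ultraproduct of these frames, one for each length. Its evidence function is still full except at the pairs $(z_i,\top)$, and so is admissible. Its $e_{\sf g}$-worlds see only $e_{\sf g}$-worlds and form a graph without odd cycles. A 2-coloring of this graph, with $P$ true everywhere, refutes $A_2$. By \L o\'s's theorem, $A_1\wedge A_2$ has no correspondent, even on frames with admissible evidence.\qe
\end{proof}

\section{Other justification logics}\label{sec:other}

We return to Kripke frames. The 24 justification logics of \cite{Ghari} arise by adding to \J\ at most one of {\bf jT} and {\bf jD}, and any of {\bf j4}, {\bf jB} and {\bf j5}. Table \ref{tab} lists these axioms and the conditions they place on models. For such a logic $\JL$, a constant specification may contain instances of the added axioms. A \emph{$\JL$-frame} is a Kripke frame that satisfies the conditions on $R$. In this section models, theories and validity refer to $\JL_\CS$, which is sound for its models \cite{Ghari}.

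\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
~Axiom&~$R$ is&~Conditions on $\E$\\\hline
~{\bf jT}: $t:A\to A$&~reflexive&~none\\
~{\bf jD}: $t:\bot\to\bot$&~serial&~none\\
~{\bf j4}: $t:A\to{!t}:t:A$&~transitive&~$\E(t,A)$ is closed under $R$;\ \ $\E(t,A)\subseteq\E(!t,t:A)$\\
~{\bf jB}: $\neg A\to\bar{?}t:\neg t:A$&~symmetric~&~if $w\Vdash\neg A$, then $w\in\E(\bar{?}t,\neg t:A)$\\
~{\bf j5}: $\neg t:A\to{?t}:\neg t:A$~&~arbitrary&~$W\setminus\E(t,A)\subseteq\E(?t,\neg t:A)$;\\
&&~if $w\in\E(t,A)$, then $w\Vdash t:A$\\\hline
\end{tabular}\vspace{0.3cm}
\caption{Justification axioms and their conditions on models.}\label{tab}
\end{table}

\begin{theorem}
Let $\CS$ be a constant specification for \JD. For every formula, validity on finite serial frames is in {\rm P} or is {\rm coNP}-complete. If truth in all $\JD_\CS$-models is decidable, then it is decidable whether the class of serial frames on which a given formula is valid is first-order definable, and a defining sentence can be computed.
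\end{theorem}

The hypothesis holds for the total constant specification \cite[Corollary 13]{Studer}.

\begin{proof}
Call a structure $(W,R,\E,\V)$ on an arbitrary frame a \emph{weak model} if the formulas true at each of its worlds form a $\JD_\CS$-theory. Every structure pasted from such theories $\Gamma_v$ is a weak model. To see this, take for each dead end $v$ a disjoint $\JD_\CS$-model with a world $u_v$ whose theory is $\Gamma_v$, and let $v$ see the successors of $u_v$. The result is a $\JD_\CS$-model. The formulas true at a dead end $v$ are those of $\Gamma_v$, both before and after this change. By induction on formulas, no truth value at an old world changes.

Therefore the proofs of Lemma \ref{lem:hom} and of the results in Sections \ref{sec:listed}--\ref{sec:complexity} apply to weak models, since they construct models only by pasting and on the reflexive singleton. On a serial frame, pasting the theories of a weak model gives a $\JD_\CS$-model with the same truth values. So the two notions of validity agree on serial frames.

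If $A$ is true in all $\JD_\CS$-models, it defines the class of serial frames. Otherwise some theory $\Gamma$ omits $A$, and assigning $\Gamma$ to all worlds refutes $A$ at every dead end. The class $\K_A$ defined by weak models then contains only serial frames, so it is exactly the class in the statement. Now apply Theorems \ref{thm:decidable} and \ref{thm:dichotomy}.\qe
\end{proof}

For twenty of the remaining logics, every formula has a first-order correspondent. A world is \emph{isolated} if it has neither a predecessor nor a successor.

\begin{theorem}
Let $\JL$ contain {\bf jT}, {\bf j4} or {\bf j5}, and let $\CS$ be any constant specification for it. Every formula is valid on all $\JL$-frames, or on none, or exactly on the $\JL$-frames that satisfy one of two conditions.
\begin{enumerate}
\item For {\sf J4} and {\sf JD4}, the conditions are seriality and reflexivity.
\item For the other logics, they are ``no world is isolated'' and ``every world has a predecessor''.
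\end{enumerate}
\end{theorem}
\begin{proof}
(1) On a $\JL$-frame, a pasted structure is a model provided that $vRu$ and $t:B\in\Gamma_v$ imply $t:B\in\Gamma_u$. In particular, constant assignments give models. If $A$ is false at a reflexive world of some model, then assigning the theory of that world everywhere refutes $A$ on every $\JL$-frame, by Lemma \ref{lem:paste}. So assume that $A$ is valid at all reflexive worlds.

Suppose that $A$ is false at a world $w_0$ of a serial model. Take a walk $w_0Rw_1R\ldots$ and indices $0<i<j$ such that $w_i$ and $w_j$ agree on $\Sigma$. Let $\Gamma$ and $\Delta$ be the theories of $w_0$ and $w_j$. By transitivity, $\Gamma^\flat\subseteq\Delta$ and $(\Delta\cap\Sigma)^\flat\subseteq\Delta$. By {\bf j4}, every formula $t:B$ in $\Gamma$ is in $\Delta$.

Given an irreflexive world $w$ of a $\JL$-frame, assign $\Delta$ to the worlds in $R(w)$ and $\Gamma$ to all others. This gives a model, since $R(w)$ is closed under $R$. Lemma \ref{lem:paste}, applied to the subframe generated by $w$, shows that $A$ is false at $w$. So $A$ defines reflexivity.

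In the remaining case $A$ is valid on all serial $\JL$-frames. Either it is valid on all $\JL$-frames, or some theory omits it. Assigning that theory everywhere refutes $A$ at each dead end, and then $A$ defines seriality.

(2) Call a theory $\Gamma$ \emph{factive} if $\Gamma^\flat\subseteq\Gamma$. Factive theories exist: on the reflexive singleton, admit $t$ as evidence for $B$ iff $B$ becomes true when all prefixes $s:$ are erased.

In any model, a world $v$ with a predecessor $w$ has a factive theory. If $\JL$ contains {\bf jT}, or both {\bf jB} and {\bf j4}, this holds because $v$ is reflexive. Otherwise $\JL$ contains {\bf j5}. Let $v\Vdash t:B$. If $t:B$ were false at $w$, then {\bf j5} would make it false at $v$. So $w\Vdash t:B$, and $v\Vdash B$.

Now assign theories to the worlds of a $\JL$-frame so that $\Gamma_v^\flat\subseteq\Gamma_u$ whenever $vRu$. By Lemma \ref{lem:paste}, the formulas true at $v$ in the pasted structure are exactly those in $\Gamma_v$. This gives the last condition on $\E$ in Table \ref{tab}, and the others follow from the corresponding axioms. So the pasted structure is a model. Assigning $\Gamma$ to $w$ and one factive theory to all other worlds, we find that the theories which occur at $w$ in models on a given $\JL$-frame are exactly:
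\begin{itemize}
\item the factive theories, if $w$ has a predecessor;
\item the theories $\Gamma$ such that $\Gamma^\flat$ is contained in a factive theory, if $w$ has a successor but no predecessor;
\item all theories, if $w$ is isolated.
\end{itemize}
These three sets are increasing and do not depend on the frame. The four possibilities in the statement correspond to the number of these sets that have a member omitting $A$.\qe
\end{proof}

\section{Conclusion}

Whether evidence belongs to the frame or varies with the valuation decides whether Chagrova's theorem holds for \J. In the first case it does. In the second case finitely many finite templates, computable from the formula, determine both its first-order definability and the complexity of its validity problem.

Two questions remain. We have not treated {\sf JB} and {\sf JDB}, the two logics of \cite{Ghari} not covered above. Their evidence condition refers to the truth of arbitrary formulas, so a structure pasted from theories that match only on $\Sigma$ need not be a model. For which constant specifications is their correspondence problem decidable? Also, what is the exact complexity of the problem decided in Theorem \ref{thm:decidable}?

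\end{document}
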